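Claude

*Autonomous unpublished manuscript*

*Research Article*

# A Short Proof of the Complexity Bound for a Dual Method for Monotone Generalized Variational Inequalities

**Abstract.** We give a short proof of the gap estimate $\beta R^2/(2(k+1))$ of Anh and Kim for their dual algorithm, applied to a generalized variational inequality with a monotone Lipschitz mapping on a compact convex set. The proof is a direct induction whose step is the expansion of one square. As in the original proof, the dual step must use a subgradient that certifies optimality in the proximal step. An example shows that the estimate is false for arbitrary subgradients.

## 1. Introduction

Consider a closed convex set $C\subset\mathbb R^n$, a continuous mapping $F:C\to\mathbb R^n$, and a convex function $\varphi$ that is finite on $C$. The generalized variational inequality asks for $x^*\in C$ with

$$\langle F(x^*),x-x^*\rangle+\varphi(x)-\varphi(x^*)\ge0,\quad\forall x\in C.\tag{GVI}$$

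For $\varphi=0$, Nesterov [1] proposed the dual extrapolation method. Anh and Kim [2] extended it to (GVI). Their main result [2, Theorem 3.3] bounds the truncated dual gap by $\beta R^2/(2(k+1))$ when $C$ is bounded, $F$ is monotone and $L$-Lipschitz, and $\beta\ge L$. Its proof goes through inequalities for the squared distance to $C$, Lagrange duality, and an auxiliary projected point.

Shorter analyses of closely related methods are known, most of them valid in non-Euclidean settings that we do not treat. The shortest we know for dual extrapolation is that of Cohen, Sidford, and Tian [3, Appendix D.2], for $\varphi=0$. It applies a three-point inequality to both steps at the next iterate, proves that a potential is monotone, and then compares the potential with the test point. Other proofs track the optimal value of an estimating function [4, 5], or telescope a generalized Bregman divergence or a Fenchel coupling [6, 7].

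In this paper we prove the theorem of Anh and Kim by induction on the required linear estimate itself. There is no potential, no three-point lemma, and no reference to the next iterate. Each of the two optimality conditions is used once, at the same point, and the resulting bounds add up to a square. The idea of applying the induction hypothesis at the current maximizer comes from the "be the leader" argument of online learning [8] (see also [9, Theorem 19]), and it underlies [4] as well. Our contribution is the reduction of the proof to the computation (3.7)–(3.9); the rate is not new.

Two points in the statement of [2] have to be made precise. The subgradient in the dual step must be one that satisfies the optimality condition of the proximal step, as the proof in [2] tacitly requires. Also, convergence of the *truncated* gap to zero needs a condition on the truncation, although the upper bound does not. Without these provisions the respective assertions are false.

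Section 2 fixes the assumptions and recalls the usual averaging argument. Section 3 contains the proof and a variant without the Lipschitz condition. Section 4 gives the counterexamples and shows that the constant is sharp.

## 2. Preliminaries

*Definition 2.1.* The mapping $F$ is *monotone* on $C$ if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in C$. It is *$L$-Lipschitz* on $C$, where $L>0$, if $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in C$.

We keep the standing assumptions of [2]:

- (A₁) $\operatorname{int}C\neq\emptyset$;
- (A₂) $C$ is bounded;
- (A₃) $\varphi$ is proper, closed, convex, and subdifferentiable on $C$;
- (A₄) $F$ is monotone on $C$.

Fix $\bar x\in\operatorname{int}C$ and $R>0$, and put $C_R:=\{y\in C\mid\|y-\bar x\|\le R\}$. The truncated dual gap function is

$$g_R(x):=\sup\{\langle F(y),x-y\rangle+\varphi(x)-\varphi(y)\mid y\in C_R\}.\tag{2.1}$$

Replacing $C_R$ by $C$ gives the dual gap function $g$. A point $x\in C$ is an *$\varepsilon$-solution* if $g_R(x)\le\varepsilon$.

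We use two textbook optimality conditions [10, Theorems 23.8 and 27.4]. First, the Euclidean projection $u=Pr_C(z)$ satisfies

$$\langle z-u,y-u\rangle\le0,\quad\forall y\in C.\tag{2.2}$$

Second, under (A₁) and (A₃), if $q$ is convex and differentiable on $\mathbb R^n$ and $x$ minimizes $q+\varphi$ over $C$, then some $\eta\in\partial\varphi(x)$ satisfies

$$\langle\nabla q(x)+\eta,y-x\rangle\ge0,\quad\forall y\in C.\tag{2.3}$$

For points $x^i\in C$ and vectors $w^i\in\mathbb R^n$, write

$$\bar x^k:=\frac1{k+1}\sum_{i=0}^kx^i,\qquad\bar w^k:=\sum_{i=0}^kw^i,\qquad S_k(y):=\sum_{i=0}^k\langle w^i,y-x^i\rangle,\tag{2.4}$$

with $\bar w^{-1}:=0$ and $S_{-1}:=0$. The function $S_k$ is affine with gradient $\bar w^k$. The next lemma is standard (compare [1, 2]).

**Lemma 2.2.** *Assume (A₁)–(A₄), and let $w^i=-F(x^i)-\eta^i$ with $\eta^i\in\partial\varphi(x^i)$. Then $(k+1)g_R(\bar x^k)\le\max_{y\in C_R}S_k(y)$.*

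*Proof.* For $y\in C_R$, monotonicity and the subgradient inequality give

$$\langle F(y),x^i-y\rangle+\varphi(x^i)-\varphi(y)\le\langle F(x^i)+\eta^i,x^i-y\rangle=\langle w^i,y-x^i\rangle.$$

The left side is convex in $x^i$. Sum over $i$, apply Jensen's inequality, and take the supremum over $y$. □

## 3. Dual Algorithms

The following is Algorithm 3.2 of [2], with the choice of subgradient written out. There $R=\max_{x\in C}\|x\|$; we allow any $R>0$.

*Algorithm 3.1.* Choose $\varepsilon>0$ and $\beta\ge L$. For $k=0,1,2,\dots$, perform these steps.

*Step 1.* Set

$$u^k:=Pr_C\Big(\bar x+\frac1\beta\bar w^{k-1}\Big).\tag{3.1}$$

*Step 2.* Set

$$x^k:=\arg\min\Big\{\langle F(u^k),y-u^k\rangle+\varphi(y)+\frac\beta2\|y-u^k\|^2\;\Big|\;y\in C\Big\}.\tag{3.2}$$

*Step 3.* Take any $\eta^k\in\partial\varphi(x^k)$ satisfying the optimality condition of Step 2,

$$\langle F(u^k)+\eta^k+\beta(x^k-u^k),y-x^k\rangle\ge0,\quad\forall y\in C.\tag{3.3}$$

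Set $w^k:=-F(x^k)-\eta^k$ and $\bar w^k:=\bar w^{k-1}+w^k$.

*Step 4.* Compute

$$r_k:=\max_{y\in C_R}S_k(y)=\sum_{i=0}^k\langle w^i,\bar x-x^i\rangle+\max_{y\in C_R}\langle\bar w^k,y-\bar x\rangle.\tag{3.4}$$

If $r_k\le(k+1)\varepsilon$, stop and output $\bar x^k$.

By (2.3), Step 3 can always be carried out. Statements about limits refer to the iteration run without the stopping test.

**Theorem 3.2.** *Assume (A₁)–(A₄), and let $F$ be $L$-Lipschitz on $C$. Then the iterates of Algorithm 3.1 satisfy*

$$g_R(\bar x^k)\le\frac{r_k}{k+1}\le\frac{\beta R^2}{2(k+1)},\quad k\ge0.\tag{3.5}$$

*Consequently, the algorithm stops with an $\varepsilon$-solution at an index $k\le k_\varepsilon:=\lfloor\beta R^2/(2\varepsilon)\rfloor$. If $C_R=C$, or if $C_R$ contains a solution of (GVI), then $g_R(\bar x^k)\to0$.*

*Proof.* We show by induction that

$$S_k(y)\le\frac\beta2\|y-\bar x\|^2,\quad\forall y\in C.\tag{3.6}$$

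This is clear for $k=-1$. Let $k\ge0$ and $y\in C$, and split $y-\bar x=a+b+c$, where

$$a:=u^k-\bar x,\qquad b:=x^k-u^k,\qquad c:=y-x^k.$$

By (2.2) and (3.1),

$$\langle\bar w^{k-1},b+c\rangle\le\beta\langle a,b+c\rangle.\tag{3.7}$$

By (3.3) and the Lipschitz condition,

$$\langle w^k,c\rangle\le\beta\langle b,c\rangle+\langle F(u^k)-F(x^k),c\rangle\le\beta\langle b,c\rangle+\beta\|b\|\|c\|.\tag{3.8}$$

Since $S_{k-1}$ is affine, these bounds and the induction hypothesis at $u^k$ give

$$\begin{aligned}S_k(y)&=S_{k-1}(u^k)+\langle\bar w^{k-1},b+c\rangle+\langle w^k,c\rangle\\&\le\frac\beta2\Big(\|a\|^2+2\langle a,b+c\rangle+2\langle b,c\rangle+2\|b\|\|c\|\Big)\le\frac\beta2\|a+b+c\|^2,\end{aligned}\tag{3.9}$$

where the last step is $2\|b\|\|c\|\le\|b\|^2+\|c\|^2$. This proves (3.6). Hence $r_k\le\beta R^2/2$, and Lemma 2.2 gives (3.5).

The stopping claim follows from $(k_\varepsilon+1)\varepsilon>\beta R^2/2$. For the limit it suffices to have $g_R\ge0$ on $C$. In (2.1), take $y=x$ if $C_R=C$, and take $y=x^*$ if $x^*\in C_R$ solves (GVI). □

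The iterates do not depend on $R$. Taking $R=D:=\max_{y\in C}\|y-\bar x\|$ therefore shows that, under the hypotheses of the theorem, the untruncated gap always tends to zero:

$$0\le g(\bar x^k)\le\frac{\beta D^2}{2(k+1)}.$$

*Remark 3.3.* Step 3 is printed in [2] with an arbitrary subgradient. The proof there, however, uses the same $\eta^k$ in the optimality condition [2, (3.7)] and in the cancellation [2, (3.20)], which is our requirement (3.3). It holds automatically when $\varphi$ is differentiable near $C$. When $\varphi$ is taken to be $+\infty$ outside $C$, one may use $\eta^k=\beta(u^k-x^k)-F(u^k)$; then $-w^k$ is the reduced gradient of [5]. Assumption (A₄) is not repeated in the statement of [2, Theorem 3.3], but it is in force throughout that paper and is used in the proof.

The same induction applies when the Lipschitz condition is dropped.

*Algorithm 3.4.* Choose $0<\beta_0\le\beta_1\le\cdots$, and run Algorithm 3.1 with $\beta_k$ in place of $\beta$ at iteration $k$.

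**Theorem 3.5.** *Assume (A₁)–(A₄), and suppose that the iterates of Algorithm 3.4 satisfy $\|F(x^k)-F(u^k)\|\le M$ for all $k$, where $M>0$. Then*

$$(k+1)g_R(\bar x^k)\le r_k\le\frac{\beta_kR^2}2+E_k,\qquad E_k:=\sum_{i=0}^k\frac{M^2}{2\beta_i}.\tag{3.10}$$

*In particular, $\beta_k=(M/R)\sqrt{k+1}$ gives $g_R(\bar x^k)\le3MR/(2\sqrt{k+1})$. For a fixed horizon $N$, the constant choice $\beta_k=(M/R)\sqrt{N+1}$ gives $g_R(\bar x^N)\le MR/\sqrt{N+1}$.*

*Proof.* We prove $S_k(y)\le\frac{\beta_k}2\|y-\bar x\|^2+E_k$ on $C$, with $E_{-1}:=0$. As the parameters are nondecreasing, the induction hypothesis yields $S_{k-1}(u^k)\le\frac{\beta_k}2\|a\|^2+E_{k-1}$. In (3.8), replace $\beta\|b\|\|c\|$ by

$$M\|c\|\le\frac{\beta_k}2\|c\|^2+\frac{M^2}{2\beta_k}.$$

Computation (3.9) now gives $S_k(y)\le\frac{\beta_k}2(\|a+b+c\|^2-\|b\|^2)+E_k$, which completes the induction. Lemma 2.2 gives (3.10). The special cases follow by substitution, using $\sum_{j=1}^{k+1}j^{-1/2}\le2\sqrt{k+1}$ for the first. □

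*Remark 3.6.* For $\beta_k=(M/R)\sqrt{k+1}$, the companion result [2, Theorem 3.5] states the constant $1$ instead of $3/2$. Its proof uses $\sum_{j=1}^{k+1}j^{-1/2}\le\sqrt{k+1}$ in [2, (3.42)], which fails for every $k\ge1$. Correcting that step gives $3/2$. We neither prove nor refute the constant $1$ for this choice of parameters.

## 4. Illustrative Examples

In all three examples $C=[-1,1]$ and $R=\max_{x\in C}|x|=1$.

*Example 4.1 (condition (3.3) cannot be omitted).* Let $F=0$, $\varphi(x)=|x|$, $\bar x=0$, and $\beta=L=3$. Then $g_R(x)=|x|$, and Step 2 gives $x^k=\max\{u^k-1/3,0\}$ when $u^k\ge0$. Ignore (3.3), and choose $\eta^k=-1\in\partial\varphi(0)$ whenever $x^k=0$. This produces $(u^0,x^0,w^0)=(0,0,1)$ and, for $k\ge1$,

$$(u^k,x^k,w^k)=\begin{cases}(1/3,\;0,\;1),&k\text{ odd},\\(2/3,\;1/3,\;-1),&k\text{ even}.\end{cases}$$

Thus $g_R(\bar x^k)\to1/6$, and (3.5) fails. Moreover, $r_k\ge\lfloor k/2\rfloor/3+1>(k+1)/6$, so the method never stops if $\varepsilon\le1/6$.

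*Example 4.2 (the truncated gap need not tend to zero).* Let $F\equiv1$, $\varphi=0$, $\bar x=1/2$, $\beta=L=1$, and $\eta^k=0$. Then $C_R=[-1/2,1]$ misses the unique solution $-1$, and $g_R(x)=x+1/2$. Since $x^k=-1$ for $k\ge1$, we have $g_R(\bar x^k)\to-1/2$.

*Example 4.3 (the constant is sharp).* Fix $k$, and let $F\equiv1/(k+1)$, $\varphi=0$, $\bar x=0$, $\beta=L=1$, and $\eta^i=0$. Then $x^i=-(i+1)/(k+1)$ for $0\le i\le k$, so

$$g_R(\bar x^k)=\frac{\bar x^k+1}{k+1}=\frac k{k+1}\cdot\frac{\beta R^2}{2(k+1)}.$$

Hence the factor $1/2$ in (3.5) cannot be replaced by a smaller constant.

## References

[1] Y. Nesterov, "Dual extrapolation and its applications to solving variational inequalities and related problems," *Mathematical Programming*, vol. 109, no. 2-3, pp. 319–344, 2007.

[2] P. N. Anh and J. K. Kim, "A new method for solving monotone generalized variational inequalities," *Journal of Inequalities and Applications*, vol. 2010, Article ID 657192, 20 pages, 2010.

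[3] M. B. Cohen, A. Sidford, and K. Tian, "Relative Lipschitzness in extragradient methods and a direct recipe for acceleration," arXiv:2011.06572, 2020.

[4] Y. Nesterov and L. Scrimali, "Solving strongly monotone variational and quasi-variational inequalities," CORE Discussion Paper 2006/107, 2006.

[5] Y. Nesterov, "High-order reduced-gradient methods for composite variational inequalities," arXiv:2311.15154, 2023.

[6] A. Juditsky, J. Kwon, and É. Moulines, "Unifying mirror descent and dual averaging," arXiv:1910.13742, 2019.

[7] Y.-G. Hsieh, K. Antonakopoulos, and P. Mertikopoulos, "Adaptive learning in continuous games: optimal regret bounds and convergence to Nash equilibrium," arXiv:2104.12761, 2021.

[8] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *Journal of Computer and System Sciences*, vol. 71, no. 3, pp. 291–307, 2005.

[9] V. Syrgkanis, A. Agarwal, H. Luo, and R. E. Schapire, "Fast convergence of regularized learning in games," arXiv:1507.00407, 2015.

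[10] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, USA, 1970.
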